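\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tP}{\tilde{\mathbb{P}}}
\newcommand{\tE}{\tilde{\mathbb{E}}}
\newcommand{\indic}{\mathbb{I}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\len}{len}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Optimal Streaming Inference for Crowdsourced Classification\\ with Finitely Many Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A crowdsourcing project must classify a finite set of tasks with a fixed budget, using workers of unknown accuracy who provide a few labels each. Existing guarantees for this problem lose a constant factor in the error exponent, send the number of tasks to infinity, or assume that the inference has already converged. In this paper we determine the optimal error probability of the one-coin Dawid-Skene model up to a constant factor, for every budget and every number of tasks above a constant. We attain it with a single-pass algorithm, Anchored SBIC, that takes constant amortised time per label. First, with $R$ labels per task the optimal non-adaptive error is of order $F^R/\sqrt{R}$, where $F$ is the constant that Manino et al.\ (2019) derived under a convergence assumption. Second, the optimal adaptive error on $m$ tasks is of order $\exp(-RG_m)$ for a new explicit exponent $G_m$. Third, $G_m$ is strictly smaller than the exponent of Manino et al.\ for infinitely many tasks, and their adaptive bound is attainable if and only if $R=O(m)$.
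\end{abstract}

\section{Introduction}

Crowdsourcing replaces an expert with many cheap and unreliable workers. The requester pays for several labels on each task and merges them into one prediction, usually with the help of the model of \citet{Dawid1979}. The basic question is how small the probability of an error can be made with a given budget.

The answer is known in several limiting senses. \citet{Karger2014} and \citet{Khetan2016} find the required budget up to a constant factor, which leaves the error exponent undetermined. \citet{Gao2016} find the exact non-adaptive exponent when the workers' accuracies can be estimated consistently. \citet{Ok2018} show that belief propagation is optimal on random regular assignments as the number of tasks grows.

Our starting point is the Streaming Bayesian Inference for Crowdsourcing (SBIC) algorithm of \citet{Manino2019}. For a fixed number of labels per worker and $R$ labels per task, their two theorems give error bounds of order $F^R$ under uniform sampling and $\exp(-RG)$ under uncertainty sampling, with explicit $F$ and $G$. However, both theorems assume that the estimates have already converged to the ground truth. The second also needs infinitely many tasks, and neither comes with a lower bound. Moreover, these constants belong to the slower variant of SBIC, which keeps one copy of the algorithm per task.

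We remove these limitations with the following contributions:
\begin{itemize}
\item We introduce Anchored SBIC and an adaptive policy, Sweep. Together they take constant amortised time per label and store three numbers per task.
\item Under uniform sampling we prove an error bound of order $F^R/\sqrt{R}$ with no convergence assumption, and a matching lower bound for all non-adaptive methods.
\item Our main result is the exact adaptive exponent $G_m$ for $m$ tasks and a fixed budget. Sweep has error $O(\exp(-RG_m))$, and no adaptive method improves on this by more than a constant factor. The constants depend on neither $m$ nor $R$.
\item We show that $G-G_m$ is positive and of order $1/m$. Hence the rate $\exp(-RG)$ is attainable exactly when $R=O(m)$.
\end{itemize}

Section~\ref{sec:prelim} describes the model and earlier work. Section~\ref{sec:alg} presents the algorithm, Section~\ref{sec:theory} states its guarantees, and Section~\ref{sec:concl} concludes. All proofs are in Appendix~A.

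\section{Preliminaries}\label{sec:prelim}

\subsection{The one-coin Dawid-Skene model}

There is a set $M=\{1,\dots,m\}$ of tasks with unknown classes $y_i\in\{\pm1\}$. Workers $t=1,\dots,n$ arrive one after another. Each labels $L\ge1$ distinct tasks $i_1,\dots,i_L$ and then leaves, as in \citet{Karger2014}. The budget of $T=nL$ labels cannot be exceeded, and we put $R=T/m$. The workers have independent hidden accuracies $p_t\sim\mathrm{Beta}(\alpha,\beta)$, where $\alpha>\beta>0$ are known. Given $p_t$, each of the labels $x_1,\dots,x_L$ of worker $t$ is correct with probability $p_t$, independently.

We write $\prob_y$ for probabilities given the classes $y$. Our upper bounds hold for every $y$ and every task. Our lower bounds hold already for the average error
\[
\Err=\frac1m\sum_{i\in M}\prob(\hat y_i\ne y_i),
\]
where the classes are independent with $\prob(y_i=+1)=q\in(0,1)$.

Let $\xi_a=x_ay_{i_a}$ record whether the label in slot $a$ is correct. However the tasks are chosen, the vectors $\xi\in\{\pm1\}^L$ of different workers are independent with the exchangeable law
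\[
P(\xi)=\mathrm B(k+\alpha,L-k+\beta)/\mathrm B(\alpha,\beta),
\]
where $k$ is the number of entries $+1$. If $k$ of a worker's other $L-1$ labels are correct, the remaining one is correct with probability $\bar p_k=(k+\alpha)/(L-1+\alpha+\beta)$. Put $w_k=\log(\bar p_k/(1-\bar p_k))$ and $w=\max_k|w_k|$. Let $\xi^{(a)}$ be $\xi$ with entry $a$ flipped, and let $k_a$ count the entries $+1$ outside slot $a$. The evidence carried by one label, and by one worker, is
\begin{equation}
W_a=\log\frac{P(\xi)}{P(\xi^{(a)})}=\xi_aw_{k_a},\qquad S=\sum_{a=1}^LW_a .
\end{equation}
With $W=W_1$, the constants called $F_{sorted}$ and $G_{sorted}$ by \citet{Manino2019} are
\begin{equation}
F=\E e^{-W/2}\in(0,1),\qquad G=\E W>0.
\end{equation}

\subsection{Sampling the data}

\paragraph{Non-adaptive policies.} These fix the assignment, possibly at random, before seeing any label. The main example is uniform sampling (UNI). It always picks a task with the fewest labels among those that the current worker has not labelled. We break its ties uniformly at random.

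\paragraph{Adaptive policies.} These may choose each task using the budget, private randomness and all earlier labels, including those of the current worker. The main example is uncertainty sampling (US), which picks the task with the least confident prediction. \citet{Manino2018} introduced its analysis by random walks, a viewpoint that we also use. \citet{Khetan2016} give order-optimal adaptive schemes for a more general model, with a constraint on the expected budget.

With a fixed budget and finitely many tasks, the problem is an instance of fixed-sample active hypothesis testing. There, \citet{Nitinawarat2013} find the optimal exponent for two hypotheses, and give bounds that need not match for more than two. \citet{Kartik2019} find exponents for variants that allow an inconclusive answer. Our problem has $2^m$ hypotheses, and an answer is compulsory.

\subsection{Aggregating the data}

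Majority voting gives all labels the same weight. SBIC instead adds each label to the log-odds of its task, with a weight that depends on how well the worker agrees with the current predictions. Its Sorted variant takes $O(mTL)$ time online. Assuming convergence, \citet{Manino2019} bound the error of this variant by $O(F^R)$ under UNI, and by $O(e^{-RG})$ under US as $m\to\infty$.\footnote{We quote these bounds in the form given by their proofs. The statement of their Theorem~1 has the opposite sign in front of $\log F$.} Their Fast variant takes $O(TL)$ time but has weaker exponents.

Belief propagation makes several passes over the data. On random regular assignments with $R$ large enough, it attains the Bayes error as $m\to\infty$ \citep{Ok2018}. That result uses the local tree structure of the assignment. It covers neither adaptive policies nor large budgets on a fixed set of tasks.

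\section{The Anchored SBIC algorithm}\label{sec:alg}

SBIC is hard to analyse because of a feedback loop: the predictions set the weights, and the weights set the predictions. We cut this loop, and then design a policy for the resulting algorithm.

\subsection{Anchored updates}

For each task we store a score $z_i$, a plain sum of votes $v_i$ and a label count $n_i$, all initially zero. We call $\sign(v_i)$ the \emph{anchor} of task $i$, with $\sign(0)=+1$. Algorithm~\ref{alg:anchored} weights each label by the agreement of the worker's other labels with their anchors. The prediction at any time is $\hat y_i=\sign(z_i)$.

\begin{algorithm}[ht]
\caption{Anchored SBIC, update for one worker}\label{alg:anchored}
\textbf{Input}: tasks $i_1,\dots,i_L$, labels $x_1,\dots,x_L$
\begin{algorithmic}[1]
\State $g_a\gets\indic\{x_a=\sign(v_{i_a})\}$ for all $a$, and $g\gets\sum_ag_a$
\For{$a=1$ \textbf{to} $L$}
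\State $z_{i_a}\gets z_{i_a}+x_aw_{g-g_a}$,\quad $v_{i_a}\gets v_{i_a}+x_a$,\quad $n_{i_a}\gets n_{i_a}+1$
\EndFor
\end{algorithmic}
\end{algorithm}

The leave-one-out weights come from Sorted SBIC. Grading workers against a preliminary estimate is familiar from two-stage offline methods \citep{Li2014,Gao2016}. Here the grading is done once, when the worker arrives, and is never revised.

\subsection{The Sweep policy}

Define the \emph{confidence} in task $i$ as
\begin{equation}
\zeta_i=\max\{|z_i|,\ \varepsilon n_i\},\qquad\varepsilon=\frac{G^2}{64Lw^2}.
\end{equation}
Algorithm~\ref{alg:sweep} repeatedly sets a target just above the average confidence and brings each task up to it in turn. We call one pass of the outer loop a \emph{sweep}. One execution of the while loop, possibly with no workers, is a \emph{visit}. The task in a worker's first slot \emph{leads} that worker, and the other $L-1$ tasks are its \emph{partners}.

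\begin{algorithm}[ht]
\caption{Sweep, run until the budget is spent}\label{alg:sweep}
\begin{algorithmic}[1]
\Loop
\State $\ell\gets1+\frac1m\sum_h\zeta_h$
\For{$i=1$ \textbf{to} $m$}
\While{$\zeta_i<\ell$}
\State give the next worker task $i$ and $L-1$ distinct uniformly random tasks from $M\setminus\{i\}$
\State apply Algorithm~\ref{alg:anchored}
\EndWhile
\EndFor
\EndLoop
\end{algorithmic}
\end{algorithm}

Random partners prevent one wrong anchor from spoiling many labels of the same task. The term $\varepsilon n_i$ prevents one task from absorbing the budget.

At the start of a sweep the confidences fall short of the target by at least $m$ in total, and a label changes one of them by at most $w+\varepsilon$. So a complete sweep uses at least $m/(w+\varepsilon)$ labels, and the total running time is $O(m+T)$. Neither algorithm needs to know $q$ or the budget.

\section{Theoretical analysis}\label{sec:theory}

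In both theorems, $m_0$, $c$ and $C$ are positive constants that depend only on $L$, $\alpha$ and $\beta$. We begin with the non-adaptive case.

\begin{theorem}\label{th:uni}
For all $m\ge m_0$ and $n\ge1$:
\begin{enumerate}
\item[(a)] Anchored SBIC under the UNI policy satisfies
\[
\prob_y(\hat y_i\ne y_i)\le C\,\frac{F^R}{\sqrt{1+R}}\qquad\text{for all $y$ and all $i\in M$.}
\]
\item[(b)] Every non-adaptive policy, with any aggregation rule, satisfies
\[
\Err\ge c\min\{q,1-q\}\,\frac{F^R}{\sqrt{1+R}}.
\]
\end{enumerate}
\end{theorem}

The reason is that the anchors stop being wrong early. Only a handful of the labels on any task are weighted incorrectly, however large the budget is. Thus $z_i$ stays close to the log-likelihood ratio of an oracle who knows all the other classes.

The adaptive case needs a new quantity.

\begin{definition}\label{def:G}
Let $\rho_1(s)=-\log\E e^{-sS/m}$ and $\rho_2(s)=-\log\E e^{-sW}$. The adaptive exponent for $m$ tasks is
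\begin{equation}
G_m=\frac mL\,\max_{0\le s\le1}\min\{\rho_1(s),\rho_2(s)\}.
\end{equation}
\end{definition}

\begin{theorem}\label{th:ada}
For all $m\ge m_0$ and $n\ge1$:
\begin{enumerate}
\item[(a)] Anchored SBIC under the Sweep policy satisfies
\[
\prob_y(\hat y_i\ne y_i)\le C\exp(-RG_m)\qquad\text{for all $y$ and all $i\in M$.}
\]
\item[(b)] Every adaptive policy, with any aggregation rule, satisfies
\[
\Err\ge c\min\{q,1-q\}\exp(-RG_m).
\]
\end{enumerate}
\end{theorem}

The two functions in Definition~\ref{def:G} describe the two stages of a typical error when the budget is large. For most of the run the crowd is slightly worse than usual, and all $m$ scores grow a little too slowly. This costs $\rho_1$. Near the end, one score falls back to zero even though every remaining worker labels that task. This costs $\rho_2$.

When $L=1$ the maximum is at $s=m/(m+1)$. With $p=\alpha/(\alpha+\beta)$ this gives
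\[
G_m=-m\log\Big(p^{\frac m{m+1}}(1-p)^{\frac1{m+1}}+p^{\frac1{m+1}}(1-p)^{\frac m{m+1}}\Big).
\]
The powers $1/3$ and $2/3$ in the zero-rate feedback exponent of \citet{Berlekamp1964} have the same form with $m=2$. For general $L$ we have the following comparison with \citet{Manino2019}.

\begin{corollary}\label{cor}
For $m\ge m_0$ we have $G_m<G$, and
\begin{equation}\label{eq:expansion}
G_m=G-\frac1m\Big(LG+\frac{\Var S}{2L}\Big)+O(m^{-2}).
\end{equation}
Hence, for fixed $q$, an error of $O(e^{-RG})$ is attainable if and only if $R=O(m)$. The least $R$ for which $\Err\le\delta$ is attainable equals $\log(1/\delta)/G_m+O(1)$, uniformly in $m\ge m_0$ and $\delta\in(0,1)$.
\end{corollary}

A threshold $m_0$ that depends on the prior cannot be avoided. Under any policy, the two error probabilities of a test of $y$ against $-y$ sum to at least $\frac12\big(\sum_\xi\sqrt{P(\xi)P(-\xi)}\big)^{2n}$. For fixed $m$, the exponent of this bound tends to zero as $\alpha\downarrow\beta$. In contrast, $G_m$ and $-\log F$ stay bounded away from zero when $L\ge2$.

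\section{Conclusions}\label{sec:concl}

We have determined the optimal error of binary crowdsourcing with a fixed budget up to a constant factor, with and without adaptivity, and attained it in a single pass. Our lower bounds apply to the original SBIC algorithms and to the US policy. Our upper bounds are for the modified algorithm and policy, and we do not know whether the originals match them. We assume a known prior and workers who give their labels consecutively, whereas SBIC also accepts interleaved workers. We have not optimised $m_0$ or the other constants, and we report no experiments. The exponent for very few tasks remains open.

\section*{Appendix A - proofs}

Throughout, $c$ and $C$ denote positive constants that depend only on $L,\alpha,\beta$ and may change between lines, and $m$ is larger than such a constant. The filtration $\mathcal F_t$ records the first $t$ workers, and $z_i(t)$, $n_i(t)$ and so on are the values after them. A bar denotes an average over the $m$ tasks, and $\Delta$ denotes the change caused by one worker. When convenient, we let the process run past time $n$. To \emph{tilt} a worker by a function of $\xi$ means to multiply $P(\xi)$ by that function and normalise.

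\subsection*{A.1\quad Tools}

Let $\Lambda_i(t)$ be the sum of the evidence $W_a$ over the labels given to task $i$ by the first $t$ workers. Let $y^{(i)}$ be $y$ with class $i$ flipped, and let $S_r$ be the value of $S$ for worker $r$. Under every policy,
\begin{equation}\label{eq:llr}
\Lambda_i(t)=\log\frac{d\prob_y}{d\prob_{y^{(i)}}}\bigg|_{\mathcal F_t},\qquad
\bar\Lambda(t)=\frac1m\sum_{r\le t}S_r .
\end{equation}
For the lower bounds we reveal all classes except $y_i$, in the spirit of the oracle bounds of \citet{Karger2014} and \citet{Ok2018}. The two error probabilities for $y_i$ then sum to at least $\E_y\min\{1,e^{-\Lambda_i(n)}\}$, which is the same for both values of $y_i$. Hence
\begin{equation}\label{eq:oracle}
\Err\ge\min\{q,1-q\}\,\min_y\frac1m\sum_i\E_y\min\{1,e^{-\Lambda_i(n)}\}.
\end{equation}

We use two consequences of the Berry--Esseen theorem. Let $\Sigma$ be a sum of $r$ i.i.d.\ variables bounded by $w$, each with variance at least $c$.
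\begin{itemize}
\item[(BE1)] Every unit interval contains $\Sigma$ with probability at most $C/\sqrt r$.
\item[(BE2)] For each $A$ there are $C_0,c_0,r_0>0$ such that $\prob(|\Sigma-x|\le C_0)\ge c_0/\sqrt r$ whenever $r\ge r_0$ and $|x-\E\Sigma|\le A\sqrt r$.
\end{itemize}
We combine them with tilting as in \citet{Bahadur1960}.

Call a variable $X\ge0$ \emph{tame} if for every $\theta>0$ there are $C_\theta$ and $m_\theta$, depending only on $\theta,L,\alpha,\beta$, such that $\E e^{\theta X}\le C_\theta$ for $m\ge m_\theta$. Only finitely many values of $\theta$ are needed in the end. We use three rules.
\begin{itemize}
\item[(T1)] Constant multiples, sums of boundedly many terms, and averages of uniformly tame variables are tame.
\item[(T2)] If $\E e^{cX}\le C^m$, then $X/m$ is tame.
\item[(T3)] If $X$ counts adapted events, and the sum $A$ of their one-step conditional probabilities is tame, then $X$ is tame.
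\end{itemize}
The first two follow from the H\"older and Jensen inequalities. For the third, $\E\exp(2\theta X-(e^{2\theta}-1)A)\le1$, so Cauchy--Schwarz gives $(\E e^{\theta X})^2\le\E\exp((e^{2\theta}-1)A)$.

\begin{lemma}\label{lem:product}
Let $\chi_{h,t}$ be adapted variables, with $h$ in a finite set. Suppose that $\E[\exp(\sum_{h\in A}\chi_{h,t})\mid\mathcal F_{t-1}]\le1$ for every subset $A$ and every $t$. For a finite stopping time $\tau$ put $X_h=\sup_{t\ge\tau}\sum_{\tau<r\le t}\chi_{h,r}$. Then for all nonnegative nondecreasing functions $\varphi_h$,
\[
\E\prod_h\varphi_h(X_h)\le\E\prod_h\varphi_h(X_h'),
\]
where the $X'_h$ are independent standard exponential variables.
\end{lemma}

\begin{proof}
Fix levels $x_h\ge0$ and $\delta>0$. Stop the sum for $h$ when it first reaches $x_h-\delta$. The set of sums still running is predictable, so the exponential of the total of the stopped sums is a supermartingale. Fatou's lemma and $\delta\to0$ give $\prob(X_h\ge x_h\text{ for all }h)\le\exp(-\sum_hx_h)$. Now write $\varphi_h(X_h)=\int_0^\infty\indic\{\varphi_h(X_h)>u\}\,du$ and integrate, noting that each set $\{\varphi_h>u\}$ is a half-line.
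\end{proof}

\subsection*{A.2\quad Wrong anchors}

Call a label on task $i$ \emph{spoiled} if another task of the same worker has a wrong anchor when that worker arrives. Let $K_i(t)$ count the spoiled labels on $i$ up to time $t$, and put $K_i=K_i(\infty)$. An unspoiled label adds exactly $W_a$ to $y_iz_i$. Therefore
\begin{equation}\label{eq:spoil}
|y_iz_i(t)-\Lambda_i(t)|\le2wK_i(t).
\end{equation}
As a function of the observed data, $K_i(t)$ does not depend on $y_i$. Under UNI we include the whole assignment in $\mathcal F_0$.

\begin{lemma}\label{lem:spoil}
Fix $i$ and a constant $\mu>0$. Run UNI or Sweep under a law $\tP$ that changes only the distribution of the labels. Suppose that, given the past and the tasks of the current worker, every $\xi_a$ with $i_a\ne i$ has mean at least $\mu$. Then $K_i$ is tame. Moreover, $\tP(K_i>K_i(t))$ is at most $me^{-ct/m}$ under Sweep and at most $Ce^{-ct/m}$ under UNI.
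\end{lemma}

\begin{proof}
If $L=1$ then $K_i=0$, so let $L\ge2$. Take $A\subseteq M\setminus\{i\}$, and let $j\le L$ be the number of the current worker's tasks in $A$. Given the past and these tasks, Hoeffding's lemma yields
\begin{equation}\label{eq:vote}
\tE\exp\Big(-\frac\mu L\sum_{h\in A}y_h\Delta v_h\Big)\le\exp\Big(-\frac{\mu^2j}{2L}\Big).
\end{equation}

\emph{Sweep.} Given the past, $j\ge1$ has probability at least $|A|/m$. So the right side of \eqref{eq:vote} has mean at most $e^{-c|A|/m}$, and Lemma~\ref{lem:product} applies to
\[
X_h=\sup_t\big(ct/m-(\mu/L)\,y_hv_h(t)\big),\qquad h\ne i.
\]
The anchor of $h$ is correct at all times after $mX_h/c$. A union bound gives the claim on $\tP(K_i>K_i(t))$.

Up to time $t$ the target is at most $1+(w+\varepsilon)Lt/m$, and task $h$ leads only while $\varepsilon n_h$ is below the target. So each task leads at most $C(1+t/m)$ of the first $t$ workers. The conditional probability that a worker gets both $i$ and $h$ is at most $C/m$ if one of them leads, and at most $C/m^2$ otherwise. Summing up to time $1+mX_h/c$, the conditional probabilities of a spoiled label on $i$ total at most $\frac Cm\sum_{h\ne i}(1+X_h)$. This is tame by Lemma~\ref{lem:product} and (T2), so $K_i$ is tame by (T3).

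\emph{UNI.} The policy proceeds in rounds, each of which labels every task once. Given the earlier rounds, the order of a round is a uniform permutation, conditioned on giving no task twice to the worker who spans the boundary. This condition has probability at least $1-L^2/m\ge1/2$. By \eqref{eq:vote}, Lemma~\ref{lem:product} applies, given the assignment, to
\[
X_h=\sup_t\big(c\,n_h(t)-(\mu/L)\,y_hv_h(t)\big),\qquad h\ne i.
\]
If the label of $i$ in round $r$ is spoiled, one of the worker's other $L-1$ tasks has $X_h\ge c(r-2)$. Summing over $r\ge tL/m$ gives the claim on $\tP(K_i>K_i(t))$.

Say that $i$ and $h$ \emph{meet in round $r$} if one worker labels both and the later of the two labels is in round $r$. Let $b_h(x)$ count their meetings in rounds up to $x$. Then $K_i\le\sum_{h\ne i}b_h(2+X_h/c)$. By Lemma~\ref{lem:product}, it suffices to show that this sum is tame when the $X_h$ are replaced by exponentials $X_h'$ independent of the assignment.

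Condition on these, and put $A_r=\{h\ne i:2+X'_h/c\ge r\}$. Round $r$ contributes at most $2L$ to the sum. It contributes only if, for some $h\in A_r$, the tasks $i$ and $h$ are within $L$ places of each other in that round, or one of them is in its first $L$ places. Given the earlier rounds, this has probability at most $C|A_r|/m$. Since $\frac1m\sum_r|A_r|\le\frac1m\sum_h(2+X'_h/c)$ is tame, (T3) completes the proof.
\end{proof}

\subsection*{A.3\quad Uniform sampling}

\begin{proof}[Proof of Theorem~\ref{th:uni}]
Fix $y$ and $i$. Under $\tP$, tilt each worker who labels $i$ by $e^{-W_a/2}$, where $a$ is the slot of $i$. Then $d\prob_y/d\tP=F^{n_i}e^{\Lambda_i/2}$. Given the assignment, the increments of $\Lambda_i$ are i.i.d., symmetric and nondegenerate.

(a) We first check the hypothesis of Lemma~\ref{lem:spoil} for $L\ge2$. An untilted label has mean $(\alpha-\beta)/(\alpha+\beta)>0$. A tilted worker has $k$ correct and $k'=L-1-k$ wrong labels outside slot $a$ with probability proportional to
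\[
\binom{L-1}k\phi(k+\alpha)\phi(k'+\beta),\qquad\phi(x)=\sqrt{\Gamma(x)\Gamma(x+1)}.
\]
As $\phi$ is strictly log-convex and $\alpha>\beta$, the pair $(k,k')$ is more likely than $(k',k)$ whenever $k>k'$. So these labels also have positive mean, and the lemma applies.

We may assume $R\ge8$. Put $t=\lfloor n/2\rfloor$, so that $i$ receives at least $R/4$ labels after time $t$. By \eqref{eq:spoil}, an error implies $\Lambda_i(n)\le2wK_i$. Since $n_i\ge R-1$,
\[
\prob_y(\hat y_i\ne y_i)\le F^{R-1}\Big(\tE\big[e^{\Lambda_i(n)/2};\,\Lambda_i(n)\le2wK_i(t)\big]+\tE\big[e^{wK_i};\,K_i>K_i(t)\big]\Big).
\]
Conditioning on $\mathcal F_t$ and using (BE1) bounds the first expectation by $CR^{-1/2}\,\tE e^{wK_i}\le CR^{-1/2}$. Cauchy--Schwarz and Lemma~\ref{lem:spoil} bound the second by $Ce^{-cR}$.

(b) Condition on the assignment. By (BE2), and trivially for bounded $n_i$,
\[
\E_y\min\{1,e^{-\Lambda_i(n)}\}=F^{n_i}\,\tE e^{-|\Lambda_i(n)|/2}\ge cF^{n_i}/\sqrt{1+n_i}.
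\]
The right side is convex in $n_i$, and the $n_i$ average to $R$. Apply Jensen's inequality and \eqref{eq:oracle}.
\end{proof}

\subsection*{A.4\quad The adaptive exponent}

The function $\rho_2$ is strictly concave. It satisfies $\rho_2(s)=\rho_2(1-s)$, $\rho_2(1)=0$ and $\rho_2'(1)=-G$. Uniformly on $[0,1]$,
\begin{equation}\label{eq:rho1}
\rho_1(s)=\frac{sLG}m-\frac{s^2\Var S}{2m^2}+O(m^{-3}),\qquad
\rho_1'(s)=\frac{LG}m+O(m^{-2}),\qquad\rho_1''(s)=O(m^{-2}).
\end{equation}
So $\rho_1$ is increasing, and the maximum in Definition~\ref{def:G} is attained at the unique $s_m\in(1/2,1)$ with $\rho_1(s_m)=\rho_2(s_m)=:\rho$. We have $\rho n=RG_m$ and $1-s_m=L/m+O(m^{-2})$.

\begin{proof}[Proof of Corollary~\ref{cor}]
Substituting $s_m$ in \eqref{eq:rho1} gives \eqref{eq:expansion}. Thus $c/m\le G-G_m\le C/m$, and the other claims follow from Theorem~\ref{th:ada}.
\end{proof}

For the proof of Theorem~\ref{th:ada} we also define
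\begin{equation}\label{eq:rstar}
u=\rho_1'(s_m),\qquad\nu=-\rho_2'(s_m),\qquad r_*=\frac{un}{u+\nu}.
\end{equation}
These are of order $1/m$, $1$ and $R$ respectively, and $u(n-r_*)=\nu r_*$. The number $r_*$ is the typical length of the final fall. For $s\in[1/2,1]$, let $\Q_s$ be the law under which every worker is tilted by $e^{-sS/m}$. The tilted law of $\xi$ is exchangeable and within $O(1/m)$ of $P$. Under it, $W$ has mean in $[G-C/m,\,G]$.

\subsection*{A.5\quad The upper bound for Sweep}

The key fact is that a task which is not being visited lags little behind the average.

\begin{lemma}\label{lem:lag}
Run Sweep under $\Q_s$, and fix a task $i$ and a time $t$. Let $Z_t$ be the maximum of $(\bar\Lambda(r)-|\Lambda_i(r)|)^+$ over the workers $r\in(t-m,t]$ that are not led by $i$, or zero if there are none. Then $\E e^{4Z_t}\le C$.
\end{lemma}

\begin{proof}
\emph{Step 1: confidence is close to evidence.} For a finite stopping time $\tau$ put
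\[
D_h(\tau)=\sup_{r\ge\tau}\Big[\frac G2\big(n_h(r)-n_h(\tau)\big)-\big(\Lambda_h(r)-\Lambda_h(\tau)\big)\Big],\qquad D_h=D_h(0).
\]
Let $\lambda=G/(2Lw^2)$. Suppose that $j\le L$ of a worker's tasks lie in a set $A$. Since $W$ has mean at least $3G/4$, Hoeffding's lemma gives
\[
\E\exp\Big(\lambda\sum_{h\in A}\big(\tfrac G2\Delta n_h-\Delta\Lambda_h\big)\Big)\le\exp\Big(-\frac{\lambda jG}4+\frac{\lambda^2w^2j^2}2\Big)\le1.
\]
By Lemma~\ref{lem:product}, $\E e^{\lambda D_i/2}\le2$ and $\E\exp(\frac\lambda2\sum_hD_h(\tau))\le2^m$. In particular $\bar D(\tau)$ is tame.

As $G=\E[w_{k_1}\tanh(w_{k_1}/2)]\le w^2/2$, we have $2\varepsilon/G=\lambda/16\le1$. Also $\varepsilon n_h\le\frac{2\varepsilon}G(\Lambda_h+D_h)$ and $\Lambda_h\ge-D_h$. Together with \eqref{eq:spoil}, these show that at all times
\begin{equation}\label{eq:conf}
\zeta_h\le|\Lambda_h|+\frac\lambda{16}D_h+2wK_h,\qquad
|\zeta_h-\Lambda_h|\le H_h:=3D_h+2wK_h .
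\end{equation}
Lemma~\ref{lem:spoil} applies to every task under $\Q_s$, so $\bar H$ is tame.

\emph{Step 2: the evidence is balanced.} We show that $J(t)=\frac1m\sum_h|\Lambda_h(t)-\bar\Lambda(t)|$ is tame at every deterministic time $t$. The idea, familiar from load balancing \citep{Peres2015}, is that a task far above the average is labelled only as a partner, and so grows more slowly than the average.

Let $Y_{h,r}$ be the evidence that $h$ receives from worker $r$ as a partner, with $Y_{h,r}=0$ for $r\le0$. Put $\gamma=(L-\frac12)G/m$ and
\[
B_0(t)=\max_{0\le r\le t}\big[\gamma(t-r)-\bar\Lambda(t)+\bar\Lambda(r)\big],\qquad
B_h=\max_{0\le r\le t}\Big[\sum_{r<r'\le t}Y_{h,r'}-\gamma(t-r)\Big].
\]
Read backwards in time, $mB_0(t)$ is the maximum of a random walk with bounded i.i.d.\ steps of mean at most $-G/4$. It has an exponential tail, so $B_0(t)$ is tame.

For disjoint sets of tasks $A,A'$ let $V=\sum_{h\in A}Y_{h,r}+\sum_{h\in A'}|Y_{h,r}|$. Then $|V|\le Lw$. Given the past, $V$ has mean at most $(L-\frac34)G|A|/m+C|A'|/m$ and second moment at most $C(|A|+|A'|)/m$. So for a small constant $\eta_0>0$,
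\begin{equation}\label{eq:partner}
\E[e^{\eta_0V}\mid\mathcal F_{r-1}]\le\exp\big(\eta_0(L-\tfrac58)G|A|/m+C|A'|/m\big).
\end{equation}
Cutting time into blocks of length $m$ gives
\[
B_h\le\max_{k\ge0}\Big[\sum_{t-km<r\le t}Y_{h,r}+\sum_{t-(k+1)m<r\le t-km}|Y_{h,r}|-\gamma km\Big].
\]
Sum over all choices of one integer $k_h$ per task, and apply \eqref{eq:partner} at each time. This yields
\[
\E\exp\Big(\eta_0\sum_{h\in M}B_h\Big)\le\Big(\sum_{k\ge0}e^{C-\eta_0Gk/8}\Big)^m\le C^m,
\]
so $\frac1m\sum_{h\in M}B_h$ is tame.

Let $r\le t$ be the last worker led by $h$, and let its sweep start at time $\tau<r$. Then $\zeta_h(r-1)<1+\bar\zeta(\tau)$, so $\Lambda_h(r)\le1+w+H_h+\bar H+\bar\Lambda(\tau)$. If $h$ has never led, this holds with $r=\tau=0$. Furthermore, $\bar\Lambda(\tau)\le\bar\Lambda(t)-\gamma(t-r)+B_0(t)$ and $\Lambda_h(t)\le\Lambda_h(r)+\gamma(t-r)+B_h$. Hence
\[
(\Lambda_h(t)-\bar\Lambda(t))^+\le1+w+H_h+\bar H+B_0(t)+B_h.
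\]
The left side averages to $J(t)/2$, so $J(t)$ is tame.

\emph{Step 3: sweeps are short.} For a finite stopping time $\tau$, consider the sweep that contains worker $\tau+1$. Let $\ell$ be its target and $\len(\tau)$ the number of its workers after time $\tau$. Suppose that $h$ leads $j\ge1$ of these. Just before the last one, $\Lambda_h\le\ell+H_h$, and so $\frac G2(j-1)\le D_h(\tau)+\ell+H_h-\Lambda_h(\tau)$. Summing over $h$,
\begin{equation}\label{eq:len}
\frac{\len(\tau)}m\le1+\frac2G\Big(\bar D(\tau)+\bar H+J(\tau)+(\ell-\bar\Lambda(\tau))^+\Big).
\end{equation}
At a deterministic time $\tau=r$ we have $\ell\le1+\bar H+\bar\Lambda(r)+B_0(r)$, so $\len(r)/m$ is tame. The next sweep starts at the stopping time $\tau=r+\len(r)$. There $\ell\le1+\bar H+\bar\Lambda(\tau)$ and $J(\tau)\le J(r)+2wL\len(r)/m$, so $\len(\tau)/m$ is tame too. Consequently, for each $\theta$, all $m\ge m_\theta$ and all deterministic $r,j$,
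\begin{equation}\label{eq:two}
\Q_s(\text{workers }r+1,\dots,r+jm\text{ lie in at most two sweeps})\le C_\theta e^{-\theta j}.
\end{equation}

\emph{Step 4: conclusion.} We may assume $t\ge1$. Consider the sweep that contains worker $\max\{1,t-m+1\}$. Let $t^-$ be the starting time of the sweep before it, or zero if there is none. By \eqref{eq:two}, $(t-t^-)/m$ is tame.

Let $N$ count the labels that $i$ receives as a partner during $(t^-,t]$. In a fixed window of $jm$ workers, the corresponding count $N_j$ satisfies $\E e^{2\theta N_j}\le\exp(2Le^{2\theta}j)$. Split according to the value $j=\lceil(t-t^-)/m\rceil$, whose tail has an arbitrarily large exponential rate, and apply Cauchy--Schwarz. This shows that $N$ is tame.

Now take a worker $r\in(t-m,t]$ not led by $i$. The last visit to $i$ completed before $r$ belongs to a sweep that started at some time $\tau\in[t^-,r]$. It ended with $\zeta_i\ge\bar\zeta(\tau)\ge\bar\Lambda(\tau)-\bar H$, and since then $i$ has only been a partner. Thus
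\[
\zeta_i(r)\ge\bar\Lambda(r)-wL(t-t^-)/m-\bar H-wN.
\]
If no visit to $i$ has been completed, then $t^-=0$ and the right side is nonpositive, so the bound still holds. By the first part of \eqref{eq:conf}, $Z_t\le X+\lambda D_i/16$ for a tame $X$. Finally, $(\E e^{4Z_t})^2\le\E e^{8X}\,\E e^{\lambda D_i/2}\le C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ada}(a)]
Fix $i$. Consider the longest final run of workers, ending at worker $n$, who are all led by $i$. For $0\le k\le n/m$, let $E_k$ be the event that its length lies in $[km,(k+1)m)$, and put $t_k=n-km$.

Let $\sigma$ be the first time $r\ge0$ in $(t_k-m,t_k]$ such that $r=0$ or worker $r$ is not led by $i$. Put $Z=(\bar\Lambda(\sigma)-|\Lambda_i(\sigma)|)^+$. Such a time exists on $E_k$. When none exists, put $\sigma=t_k$ and $Z=0$. Then $\sigma$ is a stopping time, $Z$ is $\mathcal F_\sigma$-measurable, and $Z\le Z_{t_k}$.

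\emph{Step 1: fixing the sign.} Define
\[
p_k(y)=\E_y\big[e^{2wK_i(n)}\min\{1,e^{-\Lambda_i(n)}\};\ E_k,\ \Lambda_i(\sigma)\ge0\big].
\]
An error implies $\Lambda_i(n)\le2wK_i(n)$. So the probability of an error together with $E_k$ and $\Lambda_i(\sigma)\ge0$ is at most $p_k(y)$.

For the case $\Lambda_i(\sigma)<0$, change measure to $y^{(i)}$ using \eqref{eq:llr}. This reverses the sign of $\Lambda_i$ and leaves $K_i(n)$, $\sigma$ and $E_k$ unchanged. With $\Lambda_i$ now defined relative to $y^{(i)}$, the probability of this case is at most
\[
\E_{y^{(i)}}\big[e^{-\Lambda_i(n)};\ E_k,\ \Lambda_i(\sigma)>0,\ \Lambda_i(n)\ge-2wK_i(n)\big]\le p_k(y^{(i)}).
\]
It therefore suffices to prove $\sum_kp_k(y)\le Ce^{-\rho n}$ for every $y$.

\emph{Step 2: a tilt in two stages.} Take $s$ with $|s-s_m|\le(1-s_m)/2$. Under $\tP$, tilt the workers up to time $\sigma$ by $e^{-sS/m}$. After $\sigma$, tilt each worker who labels $i$ by $e^{-sW_a}$, where $a$ is the slot of $i$. On $\mathcal F_n$,
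\[
\frac{d\prob_y}{d\tP}=\exp\Big(s\bar\Lambda(\sigma)-\rho_1(s)\sigma+s\big(\Lambda_i(n)-\Lambda_i(\sigma)\big)-\rho_2(s)\big(n_i(n)-n_i(\sigma)\big)\Big).
\]
On $E_k$ we have $\sigma\ge t_k-m$ and $n_i(n)-n_i(\sigma)\ge km$. Also $0\le\rho_1(s)\le LG/m$, $\rho_2(s)\ge0$, and $e^{sx}\min\{1,e^{-x}\}\le e^{-(1-s)|x|}$ for all $x$. Hence
\begin{equation}\label{eq:pk}
p_k(y)\le Ce^{-\psi_k(s)}A_k,
\end{equation}
where
\[
\psi_k(s)=\rho_1(s)t_k+\rho_2(s)km,\qquad
A_k=\tE\big[e^{2wK_i(n)+Z}e^{-(1-s)|\Lambda_i(n)|};\,E_k\big].
\]

Since $1-s=O(1/m)$, the law tilted by $e^{-sW_a}$ is within $O(1/m)$ of $P(\xi^{(a)})$, under which the other slots keep their original mean. So Lemma~\ref{lem:spoil} applies to $\tP$. Moreover, $\tP$ agrees with $\Q_s$ on $\mathcal F_\sigma$, so $\tE e^{4Z}\le C$ by Lemma~\ref{lem:lag}. Thus $e^{2wK_i+Z}$ has bounded second moment, and $A_k\le C$.

For $k\ge1$ we need a second bound. On $E_k$, the difference $\Lambda_i(n)-\Lambda_i(t_k)$ is the evidence of the next $km$ labels on $i$ after time $t_k$. These terms are i.i.d.\ and independent of $\mathcal F_{t_k}$. On the event $K_i(n)=K_i(t_k)$, condition on $\mathcal F_{t_k}$ and use (BE1) with $1-s\ge c/m$. On its complement, use Cauchy--Schwarz and Lemma~\ref{lem:spoil}. This gives
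\begin{equation}\label{eq:Ak}
A_k\le\frac{Cm}{\sqrt{km}}+C\sqrt m\,e^{-ct_k/m}.
\end{equation}

\emph{Step 3: summing over $k$.} By \eqref{eq:rho1} and \eqref{eq:rstar},
\[
\psi_k(s_m)=\rho n,\qquad\psi_k'(s_m)=(u+\nu)(r_*-km),\qquad|\psi_k''|\le C(R+|r_*-km|).
\]
Let $\eta=\min\{(1-s_m)/2,\ R^{-1/2}\}$. For each $k$ choose $s=s_m\pm\eta$, with the sign of $r_*-km$. Taylor's theorem gives $\psi_k(s)\ge\rho n+c\eta|r_*-km|-C$. By \eqref{eq:pk},
\[
\sum_kp_k(y)\le Ce^{-\rho n}\sum_kA_ke^{-c\eta|r_*-km|}.
\]
If $R\le m^2$, then $\eta m\ge c$, and the last sum is bounded because $A_k\le C$.

If $R>m^2$, then $\eta\ge cR^{-1/2}$. The terms with $|r_*-km|>r_*/2$ total at most $C\sqrt R\,e^{-c\sqrt R}\le C$. The other terms have $km\ge cR$ and $t_k\ge n/2$, so \eqref{eq:Ak} gives $A_k\le Cm/\sqrt R$. Since $\sum_ke^{-c\eta|r_*-km|}\le C\sqrt R/m$, their total is bounded as well.
\end{proof}

\subsection*{A.6\quad The lower bound for adaptive policies}

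\begin{proof}[Proof of Theorem~\ref{th:ada}(b)]
Fix $y$ and the private randomness of the policy. Let $f(x)=1/(1+e^x)\le\min\{1,e^{-x}\}$. By \eqref{eq:oracle}, it suffices to show
\[
\mathcal B:=e^{\rho n}\,\E_y\sum_if(\Lambda_i(n))\ge cm.
\]
We compare each task with an ideal in which all remaining workers label it. We then add up the losses caused by the workers who do not.

\emph{Step 1: the effect of one worker.} Condition on $\mathcal F_t$, and let $\Omega_i$ be the event that the next worker labels $i$. The event that $i$ is placed in slot $a$ depends only on $\xi_1,\dots,\xi_{a-1}$. Swapping $\xi_a$ and $\xi_L$ preserves this event and turns $W_a$ into $W_L$. Hence, under any exchangeable law of $\xi$,
\begin{equation}\label{eq:swap}
\Delta\Lambda_i\text{ has the same law as }W_L\indic_{\Omega_i},
\end{equation}
and $\Omega_i$ is determined by $\xi'=(\xi_1,\dots,\xi_{L-1})$. The event $U=\{W_L\ne0\}$ is also determined by $\xi'$, and $P(U)>0$. Put $\omega_i(t)=P(\Omega_i\mid U)\in[0,1]$.

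Let $\Sigma_r$ be a sum of $r$ independent copies of $W$. For a constant $C_0$ chosen in Step~2, define
\[
f_r(x)=\E f(x+\Sigma_r),\qquad g_r(x)=\prob(|x+\Sigma_r|\le C_0).
\]
Then $f_r$ is decreasing and $f_r\ge cg_r$. Now $f(x)$ is a strictly concave function of $e^{-x}$, and $\E[e^{-W_L}\mid\xi']=1$. So $f(x)-\E[f(x+W_L)\mid\xi']$ is nonnegative, and it is at least $c$ on $U$ when $|x|\le C_0$. With $x=\Lambda_i(t)$, \eqref{eq:swap} gives
\[
\E_y[f_r(\Lambda_i(t+1))\mid\mathcal F_t]-f_{r+1}(x)
=\E\big[\indic_{\Omega_i^c}\big(f_r(x)-f_r(x+W_L)\big)\big]\ge c\,(1-\omega_i(t))\,g_r(x).
\]
Telescoping with $r=n-t-1$, we obtain
\begin{align}
e^{-\rho n}\mathcal B&\ge\E_y\sum_if_{n-t}(\Lambda_i(t))\qquad\text{for every }t\le n,\label{eq:lowa}\\
e^{-\rho n}\mathcal B&\ge c\sum_{t<n}\E_y\sum_i(1-\omega_i(t))\,g_{n-t-1}(\Lambda_i(t)).\label{eq:lowb}
\end{align}
The same concavity shows that $\E_yf(\Lambda_i(t))$ is nonincreasing in $t$. We may thus assume that $R$ exceeds any given constant: otherwise extend the policy with more workers, which changes $e^{\rho n}$ by a bounded factor.

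\emph{Step 2: the critical window.} Write $s=s_m$ and $\Q=\Q_s$. Put $t_0=\lfloor n-r_*\rfloor$, and let $I$ consist of the $\lceil\sqrt R\rceil$ times starting at $t_0$. Under $\Q$, the variable $\bar\Lambda(t_0)$ has mean $ut_0=\nu r_*+O(1/m)$ and variance at most $CR/m$. So the event
\[
\mathcal H=\{|\bar\Lambda(t_0)-\nu r_*|\le\sqrt R\}
\]
has $\Q(\mathcal H)\ge1/2$. On $\mathcal H$ we have $|\bar\Lambda(t)-\nu r_*|\le2\sqrt R$ for all $t\in I$. Write $\E_{\mathcal H}[\,\cdot\,]=\E_\Q[\,\cdot\,\indic_{\mathcal H}]$.

Tilting by $e^{-sW}$ gives $W$ the mean $-\nu$. By (BE2) we can choose $C_0$ so that, for large $R$,
\begin{equation}\label{eq:local}
g_r(x)\ge cR^{-1/2}e^{-sx-\rho r}\qquad\text{if }|r-r_*|\le2\sqrt R\text{ and }|x-\nu r_*|\le3\sqrt R.
\end{equation}
Define the depths $d_i(t)=(1+\bar\Lambda(t)-\Lambda_i(t))^+$, which satisfy $\sum_id_i(t)\ge m$. On $\mathcal F_t$ we have $d\prob_y/d\Q=e^{s\bar\Lambda(t)-\rho t}$. Insert this and \eqref{eq:local} into \eqref{eq:lowa} and \eqref{eq:lowb}. In \eqref{eq:lowa}, use the monotonicity of $f_r$ for depths above $\sqrt R$. Omitting the argument $t$, we get
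\begin{align}
\E_{\mathcal H}\sum_i\indic\{d_i>0\}\,e^{s\min\{d_i,\sqrt R\}}&\le C\sqrt R\,\mathcal B\qquad\text{for every }t\in I,\label{eq:deep}\\
\sum_{t\in I}\E_{\mathcal H}\sum_i(1-\omega_i)\,d_i\,\indic\{d_i\le\sqrt R\}&\le C\sqrt R\,\mathcal B.\label{eq:shallow}
\end{align}

For each $\xi'$ in $U$, we have $\E[W_L\mid\xi']>0$ and $\E[e^{-W_L/2}\mid\xi']<1$ under $P$. Both inequalities persist under $\Q$ with a constant margin. By \eqref{eq:swap}, $e^{-\Lambda_i/2}$ is therefore a $\Q$-supermartingale, and
\begin{equation}\label{eq:drift}
\E_\Q[\Lambda_i(t+1)-\Lambda_i(t)\mid\mathcal F_t]\ge c\,\omega_i(t).
\end{equation}
As $d_i\le1+wR+\max\{-\Lambda_i,0\}$, it follows that $\E_\Q[d_i^2;\,d_i>R^2]\le1$ for large $R$. For $0<d\le R^2$ we have $d^2\le Ce^{s\min\{d,\sqrt R\}}$. So \eqref{eq:deep} shows that $\Psi(t)=\sum_id_i(t)^2$ satisfies
\begin{equation}\label{eq:psi}
\E_{\mathcal H}\Psi(t)\le C\sqrt R\,\mathcal B+m\qquad\text{for every }t\in I.
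\end{equation}
Define
\[
X=\sum_{t\in I}\E_{\mathcal H}\sum_i(1-\omega_i)d_i,\qquad
X'=\sum_{t\in I}\E_{\mathcal H}\sum_i\omega_id_i.
\]
Since $d\,\indic\{d>\sqrt R\}\le d^2/\sqrt R$, \eqref{eq:shallow} and \eqref{eq:psi} give $X\le C(\sqrt R\,\mathcal B+m)$.

\emph{Step 3: sampling a deep task reduces its depth.} One worker changes $1+\bar\Lambda-\Lambda_i$ by $\delta_i=S/m-\Delta\Lambda_i$. We have $\sum_i\delta_i^2\le\sum_i(\Delta\Lambda_i)^2\le Lw^2$, and so
\[
\Psi(t+1)\le\Psi(t)+2\sum_id_i(t)\delta_i+Lw^2 .
\]
Take expectations on $\mathcal H$, use $\E_\Q S\le LG$ and \eqref{eq:drift}, and sum over $t\in I$:
\[
0\le\E_{\mathcal H}\Psi(t_0)+\frac{2LG}m(X+X')-cX'+Lw^2|I|.
\]
For large $m$ this gives $X'\le C(\E_{\mathcal H}\Psi(t_0)+X+|I|)$. Combining the bounds,
\[
\tfrac12m\sqrt R\le m|I|\,\Q(\mathcal H)\le X+X'\le C\big(\sqrt R\,\mathcal B+m+\sqrt R\big).
\]
Once $m$ and $R$ exceed suitable constants, this forces $\mathcal B\ge cm$.
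\end{proof}

\end{document}
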